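# Support Estimation with Polynomial Estimators: Short Proofs of Localization and Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The support size of a distribution can be estimated by choosing a polynomial that minimizes the worst case of a bias–variance objective over a range of Poisson means. Chien, Milenkovic and Nedich showed that, for degree $L=\lfloor 0.558\log k\rfloor$, this range can be cut off at $6.5L$. We give a short proof of their theorem that uses one completed square, the Cauchy–Schwarz inequality and Markov's inequality. It needs no matrices or eigenvalue estimates, and it lowers the cutoff to $5L$. It also gives an explicit cutoff when the samples pass through a Poisson repeat channel. Finally, we prove their companion theorem on discretization directly, without appeal to the theory of semi-infinite programming.

## 1 Introduction

A small sample from a distribution with a large support misses many symbols, so the number of distinct symbols observed underestimates the support size. Polynomial estimators correct for this by reweighting the symbols seen at most $L$ times. Chien, Milenkovic and Nedich [1] choose the weights through a regularized weighted Chebyshev approximation problem. They treat both clean samples and samples subject to random repetitions and deletions.

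Two theorems make this approach computationally practical. The main one [1, Theorem 3.2] localizes the worst case to an interval of logarithmic length. The second [1, Theorem 3.3] shows that replacing the interval by a grid of spacing $d$ changes the optimal value by $O(d^2)$. We give short, self-contained proofs of both.

The simplification of the main theorem comes from keeping the objective in the form of Poisson expectations. The Cauchy–Schwarz inequality then bounds the growth of the squared bias in terms of the variance term and the probability of a count at most $L$. Beyond the cutoff this probability is $O(1/k)$, so the decay of the variance term dominates.

**Prior work.** The estimators considered here descend from the Chebyshev estimator of Wu and Yang [3]. The noiseless versions of both theorems already appear in Chien and Milenkovic [2], and we know of no proofs of the localization theorem other than those of these authors. The Mhaskar–Saff theorem (see [4, Section 6]) localizes the maximum of the bias alone. It does not give monotonicity, since the bias can vanish at any prescribed positive mean.

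From [1] we take the plan of showing that the derivative of the objective is negative because the variance term dominates. There, the derivative is written as a quadratic form whose matrix has a diagonal part and a part of rank two. The first is bounded using Stirling's formula, and the second using Gershgorin's theorem and a trace computation. A logarithmic inequality is then solved for the cutoff. Our proof replaces these steps by the two one-line estimates (5) and (6). Both use standard devices: the first follows the pattern of the proof of the Cramér–Rao inequality, and the second is a Chernoff bound.

For discretization, [1] verifies the hypotheses of general theorems of Reemtsen [5] and Still [6]. The source of the quadratic rate, a Taylor expansion at an interior maximum, is classical and also underlies [6], which covers minimizers of orders one and two. We claim no new mechanism here. We only observe that positive definiteness makes the estimate global, so that no separate convergence argument is needed.

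Section 2 fixes the notation and Section 3 states the results. Complete proofs are in the Supplement, and they use no result from the cited papers.

## 2 Problem formulation and polynomial estimators

Suppose that $n$ samples are drawn from a distribution whose nonzero masses are at least $1/k$, where $k\ge 1$. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. For an integer $L\ge0$, let

$$Poly(L)=\{\mathbf a=(a_0,\dots,a_L)\in\mathbb R^{L+1}: a_0=-1\}.$$

To a vector $\mathbf a\in\mathbb R^{L+1}$ we associate the function

$$f(l)=a_l\,l!\quad\text{for }0\le l\le L,\qquad f(l)=0\quad\text{for } l>L .$$

The estimator with coefficients $\mathbf a\in Poly(L)$ is $\sum_i(1+f(N_i))$, where $N_i$ is the count of symbol $i$.

After Poissonization, the count of a symbol in the support is $X\sim Poisson(\lambda)$ for some $\lambda\in[n/k,n]$. The objective of [1] is

$$
g(\mathbf a,\lambda)=\frac1k\sum_{l=0}^Le^{-\lambda}a_l^2\lambda^l\,l!+\Big(e^{-\lambda}\sum_{l=0}^La_l\lambda^l\Big)^2=\frac1k\,\mathbb E f(X)^2+\big(\mathbb Ef(X)\big)^2. \tag{1}
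$$

**The Poisson repeat channel.** This channel replaces each of the $X$ occurrences by an independent $Poisson(\eta)$ number of copies, where $\eta>0$. The resulting count $Y$ has the law

$$\mathbb P(Y=l)=e^{-\lambda(1-e^{-\eta})}\,\frac{\eta^l}{l!}\,T_l(\lambda e^{-\eta}),$$

where the Touchard polynomial $T_l(x)$ is the $l$th moment of $Poisson(x)$. In this setting the objective of [1] is

$$g_\eta(\mathbf a,\lambda)=\frac1k\,\mathbb E f(Y)^2+\big(\mathbb Ef(Y)\big)^2. \tag{2}$$

## 3 Estimator analysis

The coefficients are chosen to minimize the supremum of (1) or (2) over $\lambda\in[n/k,n]$.

**Shortening the interval.** The following statement contains the main theorem of [1].

**Theorem 3.1** (cf. [1, Theorem 3.2])**.** Let $1\le k\le e^{2L+2}$ and $\mathbf a\in Poly(L)$. Then $g(\mathbf a,\lambda)$ is strictly decreasing in $\lambda$ on $(5L,\infty)$.

In particular, for every $k\ge1$, for $L=\lfloor 0.558\log k\rfloor$ and for every $\mathbf a\in Poly(L)$,

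$$
\sup_{\lambda\in[\frac nk,\,n]}g(\mathbf a,\lambda)=
\begin{cases}
\displaystyle\sup_{\lambda\in[\frac nk,\,\min\{n,\,6.5L\}]}g(\mathbf a,\lambda)&\text{if }\frac nk\le 6.5L,\\[3mm]
g(\mathbf a,\frac nk)&\text{if }\frac nk>6.5L.
\end{cases} \tag{3}
$$

The same identity holds with $5$ in place of $6.5$.

*Remark 3.1.* In [1] the endpoint $\min\{n,6.5L\}$ is written as $6.5L$, which tacitly assumes $n\ge6.5L$. Under that assumption, (3) is exactly the statement given there. Without it, the minimum is needed. For example, take $n=1$, $k=100$, $L=2$ and $\mathbf a=(-1,0,10)$. Then $g<15$ on $[n/k,n]$, while $g(\mathbf a,2)>27$.

*Remark 3.2.* For the repeat channel, [1] uses $L=\lfloor0.558\,\eta\log k\rfloor$ and a cutoff $CL$, with $C$ chosen empirically. In Section 6 we deduce from Theorem 3.1 that

$$C=\frac{5\max\{1,\,2/\eta\}}{1-e^{-\eta}}$$

is a valid choice whenever $L\ge1$. This does not justify the smaller value $C=2$ used in the experiments of [1].

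**Convergence under discretization.** Let $G$ be either $g$ or $g_\eta$, with arbitrary $k$ and $L$. Let $I\subset(0,\infty)$ be a compact interval. Consider the semi-infinite program (SIP)

$$\min_{t\in\mathbb R,\ \mathbf a\in Poly(L)}t\qquad\text{s.t.}\qquad G(\mathbf a,\lambda)\le t\quad\text{for all }\lambda\in I.$$

Its discretization imposes the constraint only on a uniform grid $I_d\subset I$ of spacing $d$ that contains both endpoints. The intervals used in [1] are $[n/k,6.5L]$ and $[n/k,CL]$. If the cutoff lies in $[n/k,n]$, with $C$ as in Remark 3.2, the SIP on the shortened interval has the same feasible set as the SIP on $[n/k,n]$.

**Theorem 3.2** (cf. [1, Theorem 3.3])**.** The SIP and its discretization have unique optimal solutions $(\mathbf a^\star,t^\star)$ and $(\mathbf a_d,t_d)$. As $d\to0$ with the other parameters fixed,

$$0\le t^\star-t_d=O(d^2)\qquad\text{and}\qquad\|\mathbf a_d-\mathbf a^\star\|=O(d).$$

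Suppose in addition that the minimum is strict of order one, meaning that for some $\gamma>0$, all feasible $(\mathbf a,t)$ near $(\mathbf a^\star,t^\star)$ satisfy $t-t^\star\ge\gamma\|\mathbf a-\mathbf a^\star\|$. Then $\|\mathbf a_d-\mathbf a^\star\|=O(d^2)$.

# Supplement

## 4 Proof of Theorem 3.1

Let $\lambda>5L$ and $X\sim Poisson(\lambda)$. Put

$$V=\mathbb Ef(X)^2,\qquad B=\mathbb Ef(X),\qquad A=\mathbb E[Xf(X)].$$

Then $g=V/k+B^2$, and $V>0$ because $f(0)=-1$. Primes denote derivatives in $\lambda$. The probabilities $p_l=e^{-\lambda}\lambda^l/l!$ satisfy $\lambda p_l'=(l-\lambda)p_l$. Since $f$ vanishes above $L$, this gives

$$\lambda V'\le(L-\lambda)V,\qquad\lambda B'=A-\lambda B. \tag{4}$$

By $(A-2\lambda B)^2\ge0$ and the Cauchy–Schwarz inequality,

$$\lambda(B^2)'=2B(A-\lambda B)\le\frac{A^2}{2\lambda}\le\frac{L^2}{2\lambda}\,\mathbb P(X\le L)\,V. \tag{5}$$

By Markov's inequality and $1-1/e>3/5$,

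$$\mathbb P(X\le L)\le e^L\,\mathbb Ee^{-X}=e^{L-(1-1/e)\lambda}\le e^{-2L}\le\frac{e^2}{k}<\frac8k. \tag{6}$$

Therefore

$$\lambda g'\le\frac Vk\Big(L-\lambda+\frac{4L^2}{\lambda}\Big)\le\frac Vk\,(2L-\lambda)<0,$$

which proves the monotonicity.

If $L=\lfloor0.558\log k\rfloor$, then $L+1>\frac12\log k$, so the hypothesis $k\le e^{2L+2}$ holds. By continuity, $g(\mathbf a,\cdot)$ decreases on $[5L,\infty)$. This gives (3) with either constant. $\square$

## 5 Proof of Theorem 3.2

The probabilities $\mathbb P(X=l)$ and $\mathbb P(Y=l)$ are positive and smooth in $\lambda>0$. By (1) and (2), $G(\cdot,\lambda)$ is therefore a positive definite quadratic form on $\mathbb R^{L+1}$ whose coefficients are smooth in $\lambda$. Compactness of $\{\|\mathbf a\|=1\}\times I$ gives constants $m,K>0$ such that

$$G(\mathbf a,\lambda)\ge m\|\mathbf a\|^2,\qquad|\partial_\lambda^2G(\mathbf a,\lambda)|\le K\|\mathbf a\|^2\qquad(\mathbf a\in\mathbb R^{L+1},\ \lambda\in I).$$

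The two programs amount to minimizing, over $Poly(L)$, the functions

$$F(\mathbf a)=\max_{\lambda\in I}G(\mathbf a,\lambda)\qquad\text{and}\qquad F_d(\mathbf a)=\max_{\lambda\in I_d}G(\mathbf a,\lambda).$$

### 5.1 Proof of existence and uniqueness

Let $H$ be $F$ or $F_d$. Since $\sqrt H$ is a norm, $H$ attains its minimum over the affine space $Poly(L)$, say at $\mathbf b$. For $\mathbf a\in Poly(L)$, take the maximum over $I$ or $I_d$ in the parallelogram identity

$$G\big(\tfrac{\mathbf a+\mathbf b}2,\lambda\big)=\tfrac12G(\mathbf a,\lambda)+\tfrac12G(\mathbf b,\lambda)-\tfrac14G(\mathbf a-\mathbf b,\lambda).$$

The maximum of the left side is at least $H(\mathbf b)$, so

$$m\|\mathbf a-\mathbf b\|^2\le2\big(H(\mathbf a)-H(\mathbf b)\big). \tag{7}$$

In particular, the minimizer is unique.

### 5.2 Proof of the convergence rates

Let $\lambda_0$ maximize $G(\mathbf a,\cdot)$ on $I$. If $\lambda_0$ is an endpoint, it lies in $I_d$. Otherwise $\partial_\lambda G(\mathbf a,\lambda_0)=0$, and we evaluate Taylor's formula at a grid point within $d/2$ of $\lambda_0$. In both cases,

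$$F(\mathbf a)\le F_d(\mathbf a)+\tfrac18Kd^2\|\mathbf a\|^2.$$

Since $F_d\le F$, we have $m\|\mathbf a_d\|^2\le t_d\le t^\star$. With $c=Kt^\star/(8m)$, it follows that

$$t_d\le t^\star\le F(\mathbf a_d)\le t_d+cd^2.$$

Thus both $t^\star-t_d$ and $F(\mathbf a_d)-t^\star$ lie in $[0,cd^2]$. Applying (7) with $H=F$ gives $\|\mathbf a_d-\mathbf a^\star\|^2\le2cd^2/m$.

The points $(\mathbf a_d,F(\mathbf a_d))$ are feasible for the SIP and, by these bounds, converge to $(\mathbf a^\star,t^\star)$. If the minimum is strict of order one, then for small $d$,

$$\gamma\|\mathbf a_d-\mathbf a^\star\|\le F(\mathbf a_d)-t^\star\le cd^2.\qquad\square$$

## 6 A result supporting Remark 3.2

**Corollary 6.1.** Let $k\ge1$ and $\mathbf a\in Poly(L)$. Put $\theta=1-e^{-\eta}$ and $M=\max\{L,\lfloor\frac12\log k\rfloor\}$. Then $g_\eta(\mathbf a,\lambda)$ is strictly decreasing for $\lambda>5M/\theta$.

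*Proof.* Let $Z$ be the number of occurrences that the channel does not delete. By Poisson thinning, $Z\sim Poisson(\theta\lambda)$. Given $Z=z$, the count $Y$ is a sum of $z$ independent $Poisson(\eta)$ variables, each conditioned to be positive. Hence

$$u(z)=\mathbb E[f(Y)\mid Z=z]\qquad\text{and}\qquad v(z)=\operatorname{var}(f(Y)\mid Z=z)\ge0$$

do not depend on $\lambda$ and vanish for $z>L$. Also $u(0)=-1$, so $\mathbf b=(u(z)/z!)_{z=0}^M$ belongs to $Poly(M)$. Conditioning on $Z$ in (2) gives

$$g_\eta(\mathbf a,\lambda)=g(\mathbf b,\theta\lambda)+\frac1k\sum_{z=0}^Lv(z)\,e^{-\theta\lambda}\frac{(\theta\lambda)^z}{z!}.$$

Since $k\le e^{2M+2}$, Theorem 3.1 with degree $M$ shows that the first term is strictly decreasing for $\theta\lambda>5M$. Each term of the sum is nonincreasing for $\theta\lambda>L$. $\square$

If $L=\lfloor0.558\,\eta\log k\rfloor\ge1$, then $\frac\eta2\log k<L+1\le2L$. Hence $M\le\max\{1,2/\eta\}\,L$, which gives the constant in Remark 3.2.
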